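\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\argmax}{\mathop{\mathrm{argmax}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\gavg}{\tilde{g}_{\mathrm{avg}}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Curvature Bound for Approximate Dynamic Programming Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
An approximate dynamic programming (ADP) scheme is usually much easier to run than to compare with an optimal policy. Liu, Chong, Pezeshki, and Zhang showed that such a scheme earns at least a fraction of the optimal reward determined by two curvatures of a prefix-monotone surrogate objective. We give a simpler proof of this theorem and of the greedy bound for string optimization behind it. Once the total curvature is written in terms of an average gain, every stage, including the first, is handled by moving a single action of the optimal string forward. In the stochastic setting the required comparison holds on each sample path, so no auxiliary class of schemes and no induction over policies is needed. The proof is self-contained, covers all values of the curvatures, and verifies a sign condition that the original argument uses without proof.
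\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} problems in stochastic control ask for $K$ successive actions that maximize an expected total reward. Bellman's principle solves them exactly, but often at prohibitive cost. An \emph{approximate dynamic programming} (ADP) scheme avoids this cost by acting on an estimate of the value-to-go, and one would like to know how much reward is lost as a result. Liu, Chong, Pezeshki, and Zhang \cite{LCPZ}, continuing \cite{LCPM}, attach to the scheme a surrogate objective on strings of policies. They show that if the surrogate is prefix-monotone, with curvatures $\eta$ and $\sigma$, then the scheme earns at least the fraction
\begin{equation}\label{eq:betaK}
\beta_K=\frac{1}{\eta}\left(1-\left(1-\eta\,\frac{1-\sigma}{K}\right)^{K}\right)
\end{equation}
of the optimal reward.

Here, we give a simpler proof of this result, with the same hypotheses, curvatures, and constant. The only earlier proof known to us is that of \cite{LCPZ}. Ours differs from it in four respects: (1) One argument covers all stages, which removes the separate estimate for the first stage and the auxiliary fact $\sigma\geq0$ on which it rests; (2) At each stage the forward curvature is applied to one action, instead of being summed over all remaining actions; (3) We follow the distance to a fixed target, so there is no geometric series to expand and sum; (4) The class of greedy policy-selection schemes, and the induction that places the given scheme in that class, are replaced by one comparison of sample paths. We also fill a gap: the recursion in \cite{LCPZ} can be iterated only if $\eta(1-\sigma)\leq K$, which is not checked there.

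The simplification consists in removing steps, and the underlying mechanism is classical. Our one-stage inequality is the one obtained in \cite{LCPZ}. Contracting a gap is the standard analysis of the greedy algorithm, which goes back to Nemhauser, Wolsey, and Fisher \cite{NWF} and, with curvature, to Conforti and Cornu\'ejols \cite{CC}. Selecting an action of at least average gain was used for strings by Zhang \emph{et al.} \cite[Thm.~1]{ZCPM}. The surrogate objective is taken from \cite{LCPZ}.

Section~\ref{sc:control} fixes the model. Sections~\ref{sc:greedy} and~\ref{sc:adp} state the bounds for greedy strings and for ADP schemes, and Appendices A and B contain their proofs. Appendix C is a supplement on the exponential form of the bound for $\eta<0$, a case that the argument of \cite{LCPZ} does not reach.

\section{Stochastic Control and ADP}\label{sc:control}

\subsection{The Control Problem}

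Let $\mathcal{X}$ and $\mathcal{A}$ be finite sets of states and actions. From a given state $x_1$, the system evolves by $x_{k+1}=h(x_k,a_k,\xi_k)$, where the noise variables $\xi_k$ are i.i.d. We abbreviate $(x_1,\ldots,x_k)$ to $x_{1:k}$, and similarly for other sequences. A \emph{policy} is a rule that selects an action from the information available at the time it is applied. Fix a class $\mathcal{P}$ of policies, such as all state-feedback rules or all history-dependent rules. Any internal randomization is counted as part of the noise.

A string $(\pi_1,\ldots,\pi_k)$ of policies generates a random trajectory in which $\pi_i$ selects $a_i$. The only feature of the model that we use is \emph{causality}: for each realization of the noise, the history $(x_{1:k},a_{1:k-1})$ does not depend on $\pi_k$. Given a reward $r:\mathcal{X}\times\mathcal{A}\to\mathbb{R}_+$, the problem is to maximize
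\begin{equation}\label{eq:J}
J(\pi_1,\ldots,\pi_K)=\Ex\left[\sum_{k=1}^K r(x_k,a_k)\right].
\end{equation}

\subsection{Approximate Dynamic Programming}

An ADP scheme is specified by estimates $W_{k+1}(x,a)$ of the reward still to come after action $a$ is taken in state $x$ at time $k$, with $W_{K+1}\equiv0$. It is a string of policies whose actions satisfy
\begin{equation}\label{eq:adp}
a_k\in\argmax_{a\in\mathcal{A}}\{r(x_k,a)+W_{k+1}(x_k,a)\}
\end{equation}
for $k=1,\ldots,K$ along its own trajectory.

\section{Bounding Greedy Strings}\label{sc:greedy}

In this section, we recall the two curvatures of \cite{LCPZ}, put them in the form that the proof uses, and state the greedy bound.

\noindent\emph{Strings and Gains:} Let $\bbA$ be a set of actions, and let $f$ be a real function on strings over $\bbA$ of length at most $K$, with $f(\emptyset)=0$. We write $|M|$ for the length of $M$, $(M,N)$ for concatenation, and $M\preceq N$ if $M$ is a prefix of $N$. The \emph{gain} of an action $a$ after $M$ is
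\[
\Delta(a\mid M)=f((M,a))-f(M).
\]
The function $f$ is \emph{prefix-monotone} if all gains are nonnegative.

\noindent\emph{Optimal and Greedy Strings:} Let $O=(o_1,\ldots,o_K)$ maximize $f$ among strings of length $K$. If $f$ is prefix-monotone, no shorter string does better. A string $G_K$, with prefixes $G_0=\emptyset,G_1,\ldots,G_K$, is \emph{greedy} if
\begin{equation}\label{eq:greedy}
f(G_{i+1})\geq f((G_i,a)),\qquad a\in\bbA,\ 0\leq i<K.
\end{equation}

\noindent\emph{Curvatures:} The \emph{total curvature} $\eta$ is defined in \cite{LCPZ} as the maximum, over $|M|=K$ and $1\leq i<K$, of
\[
\frac{K}{K-i}\left\{1-\frac{f((G_i,M_{i+1:K}))-\frac{K-i}{K}f(M)}{f(G_i)}\right\}.
\]
For $0\leq i<K$, let
\[
\mu_i(M)=\frac{f((G_i,M_{i+1:K}))-f(G_i)}{K-i}.
\]
This is the \emph{average gain} of the last $K-i$ actions in the string $(G_i,M_{i+1:K})$. Over a common denominator, the definition of $\eta$ becomes
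\begin{equation}\label{eq:eta}
\eta=\max_{|M|=K,\ 1\leq i<K}\ \frac{f(M)-K\mu_i(M)}{f(G_i)}.
\end{equation}
The \emph{forward curvature} $\sigma$ is the maximum of
\[
1-\frac{\Delta(a\mid G_i)}{\Delta(a\mid N)}
\]
over $a\in\bbA$, $0\leq i<K$, and $G_i\preceq N$ with $|N|<K$, omitting zero denominators. For prefix-monotone $f$, this gives $\sigma\leq1$ and
\begin{equation}\label{eq:sigma}
\Delta(a\mid G_i)\geq(1-\sigma)\,\Delta(a\mid N)
\end{equation}
for all such $a$, $i$, and $N$, trivially so when $\Delta(a\mid N)=0$.

The definition of $\eta$ presupposes $K\geq2$ and $f(G_1)>0$, and we assume both throughout. If $\bbA$ is infinite, the maxima are read as suprema. At $\eta=0$, the constant $\beta_K$ means its limit $1-\sigma$, as does
\[
\beta=\frac{1-e^{-\eta(1-\sigma)}}{\eta}.
\]

The first assertion below is \cite[Thm.~1]{LCPZ}.

\begin{thm}\label{thm:greedy}
If $f$ is prefix-monotone, then every greedy string satisfies
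\[
\frac{f(G_K)}{f(O)}\geq\beta_K.
\]
If moreover $\eta>0$ and $\sigma<1$, then $\beta_K>\beta$.
\end{thm}
\emph{Proof.} See Appendix A.

\begin{remark}
Both Appendix A and \cite{LCPZ} pass through the one-stage inequalities \eqref{eq:step}. These alone do not imply the theorem. For $K=3$, $\sigma=0$, and $\eta=12$, they are satisfied by the values $f(G_1)=f(G_2)=f(G_3)=f(O)=1$, whereas $\beta_3=7/3$. Such parameters are excluded by the inequality $\eta(1-\sigma)\leq K$, which Appendix A derives from \eqref{eq:eta}.
\end{remark}

\noindent\emph{Connection to Earlier Bounds:} The constant $\beta_K$ with $\sigma=0$ was found for submodular set functions in \cite{CC}, and the case $\eta=1$ of it in \cite{NWF}. String versions appear in \cite{ZCPM}, with curvatures that involve strings longer than $K$, and in \cite{LCP}, which uses \eqref{eq:eta} with $M=O$ and assumes diminishing returns and $\eta\leq1$. For set functions that need not be submodular, Bian \emph{et al.} \cite{BBKT} obtain a constant of the form \eqref{eq:betaK} through linear programming, and Neagu \emph{et al.} \cite{NPA} recover it from a gap recursion. Their parameters are defined differently and lie in $[0,1]$, whereas \eqref{eq:eta} carries no such restriction. Van Over \emph{et al.} \cite{VLCP} give a short proof of a different bound for strings, expressed through the values of single actions. We use none of these results.

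\section{Bounding ADP Schemes}\label{sc:adp}

We now let policies play the role of actions, taking $\bbA=\mathcal{P}$.

\subsection{Path-Dependent Schemes}

Let $\tilde{g}(x_{1:k};a_{1:k})$ be a real function of trajectories of length $k=1,\ldots,K$. Put $\gavg(\emptyset)=0$ and
\[
\gavg(\pi_1,\ldots,\pi_k)=\Ex[\tilde{g}(x_{1:k};a_{1:k})].
\]
In the terminology of \cite{LCPZ}, $\Pi^p=(\pi^p_1,\ldots,\pi^p_K)\in\mathcal{P}^K$ is a \emph{path-dependent action optimization} (PDAO) scheme if, along its own trajectory,
\begin{equation}\label{eq:pdao}
a_k\in\argmax_{a\in\mathcal{A}}\tilde{g}(x_{1:k};a_{1:k-1},a),\quad k=1,\ldots,K.
\end{equation}
The following is \cite[Thm.~3]{LCPZ}, with the range of its strict inequality made explicit (see Section~\ref{sc:exp}).

\begin{thm}\label{thm:pdao}
Suppose that $\gavg$ is prefix-monotone, and let $\Pi^*$ maximize it over $\mathcal{P}^K$. Then every PDAO scheme satisfies
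\[
\frac{\gavg(\Pi^p)}{\gavg(\Pi^*)}\geq\beta_K,
\]
where $\eta$ and $\sigma$ are the curvatures of $\gavg$ along $\Pi^p$. If $\eta>0$ and $\sigma<1$, then $\beta_K>\beta$.
\end{thm}
\emph{Proof.} See Appendix B.

\subsection{The Surrogate of an ADP Scheme}

The surrogate that \cite{LCPZ} associates with \eqref{eq:adp} is
\begin{equation}\label{eq:surrogate}
\tilde{g}(x_{1:k};a_{1:k})=\sum_{i=1}^k r(x_i,a_i)+W_{k+1}(x_k,a_k).
\end{equation}
The rewards before time $k$ do not involve $a_k$, so \eqref{eq:adp} and \eqref{eq:pdao} are the same condition. Since $W_{K+1}\equiv0$, we also have $\gavg=J$ on $\mathcal{P}^K$. Theorem~\ref{thm:pdao} therefore contains the guarantee for ADP.

\begin{prop}
If the function $\gavg$ obtained from \eqref{eq:surrogate} is prefix-monotone, then the ADP scheme \eqref{eq:adp} earns at least $\beta_K$ times the optimal value of \eqref{eq:J}.
\end{prop}

\subsection{The Exponential Form of the Bound}\label{sc:exp}

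In \cite[Thm.~3]{LCPZ}, the comparison $\beta_K>\beta$ is stated without conditions, but it is true only in the range given above. If $\eta=0$ or $\sigma=1$, the two constants are equal. If $\eta<0$ and $\sigma<1$, then $\beta_K<\beta$, because $(1+t/K)^K<e^t$ for $t>0$. This last case does occur: with $K=2$, a single action, $W\equiv0$, and successive rewards $1$ and $3$, we get $\eta=-2$ and $\sigma=2/3$. Even so, $\beta$ is always a valid guarantee. We record this for completeness; the results above do not depend on it.

\begin{prop}\label{prop:exp}
The ratios in Theorems~\ref{thm:greedy} and~\ref{thm:pdao} are at least $\beta$ for all values of the curvatures.
\end{prop}
\emph{Proof.} See Appendix C.

\section{Appendix A: Proof of Theorem 1}

Scale $f$ so that $f(O)=1$, which changes neither curvature. Put $v_i=f(G_i)$ and $c=(1-\sigma)/K\geq0$.

Fix $0\leq i<K$. By \eqref{eq:eta}, $K\mu_i(O)\geq1-\eta v_i$ (for $i=0$, both sides equal $1$). Hence some $o_j$ with $j>i$ gains at least $(1-\eta v_i)/K$ in the string $(G_i,O_{i+1:K})$. Move this action forward to follow $G_i$. By \eqref{eq:greedy} and \eqref{eq:sigma},
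\begin{equation}\label{eq:step}
v_{i+1}-v_i\geq\Delta(o_j\mid G_i)\geq c\,(1-\eta v_i).
\end{equation}

In particular, $c\leq v_1$. In \eqref{eq:eta}, every numerator is at most $1$ and every denominator is at least $v_1$, so $c\eta\leq c/v_1\leq1$.

If $\eta=0$, then \eqref{eq:step} gives $v_K\geq Kc=\beta_K$. Otherwise \eqref{eq:step} reads
\[
\frac1\eta-v_{i+1}\leq(1-c\eta)\left(\frac1\eta-v_i\right).
\]
Since $1-c\eta\geq0$ and $v_0=0$, we get $1/\eta-v_K\leq(1-c\eta)^K/\eta$, that is, $v_K\geq\beta_K$. Finally, if $\eta>0$ and $\sigma<1$, then $0\leq1-c\eta<e^{-c\eta}$, and so $\beta_K>\beta$. \hfill$\blacksquare$

\section{Appendix B: Proof of Theorem 2}

Run $\pi^p_1,\ldots,\pi^p_{k-1}$ and then any policy $\pi$. On each sample path, the history $(x_{1:k},a_{1:k-1})$ does not depend on $\pi$, and by \eqref{eq:pdao} the choice $\pi=\pi^p_k$ maximizes $\tilde{g}(x_{1:k};a_{1:k})$. Taking expectations gives \eqref{eq:greedy} for $f=\gavg$ and $G_K=\Pi^p$, so Theorem~\ref{thm:greedy} applies. \hfill$\blacksquare$

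\section{Appendix C: Proof of Proposition 2}

By Appendix B, it suffices to treat greedy strings. We may assume $\eta<0$ and $\sigma<1$, since otherwise $\beta_K\geq\beta$. Keep the notation of Appendix A, and put $d_i=v_{i+1}-v_i$ and $t=-\eta(1-\sigma)>0$. By \eqref{eq:greedy} and \eqref{eq:sigma}, every gain after an extension of $G_i$ is at most $d_i/(1-\sigma)$.

First, this gives $d_{K-1}\leq d_i/(1-\sigma)$ for $0\leq i\leq K-2$, and hence $(K-1)d_{K-1}\leq v_{K-1}/(1-\sigma)$. Taking $M=G_K$ and $i=K-1$ in \eqref{eq:eta}, we obtain
\[
\eta\geq1-\frac{(K-1)d_{K-1}}{v_{K-1}}\geq-\frac{\sigma}{1-\sigma}.
\]
Thus $0<t\leq\sigma<1$.

Second, of the $K-i$ gains averaged in $\mu_i(O)$, the first is at most $d_i$ and the others are at most $d_i/(1-\sigma)$. Therefore
\begin{align*}
(1-\sigma)(1-\eta v_i)&\leq(1-\sigma)K\mu_i(O)\\
&\leq\left(K-\frac{K\sigma}{K-i}\right)d_i\leq(K-t)\,d_i.
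\end{align*}
Multiplying by $-\eta/(K-t)>0$ and adding $1-\eta v_i>0$ yields
\[
1-\eta v_{i+1}\geq\frac{1-\eta v_i}{1-t/K}>e^{t/K}(1-\eta v_i).
\]
Hence $1-\eta v_K>e^{t}$, which means $v_K>\beta$. \hfill$\blacksquare$

\end{document}
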